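# The memory that string based wrappers need for regular tree languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much memory a deterministic program needs to recognize a regular language of unranked trees from the tags of a page that is known to be well formed. In terms of the depth $d$ of the page, it shows that the two extreme cases are recursively inseparable: constant memory in one pass, and a product of memory and passes that is $\Omega(d)$. Hence it is undecidable whether logarithmic memory, or any memory $o(d)$, suffices. Finally, in terms of the number $n$ of nodes and for one pass, it gives a decidable dichotomy: the memory is either $\Theta(n)$ or $O(\sqrt{n\log n})$, and a $(1,2)$-contextual language attains the latter bound.

## 1 Introduction

A web page can be read as a tree or as a string of tags, and wrappers for information extraction have been built on both views. String based systems such as STALKER [10] scan the tags forward or backward with finite memory. Raeymaekers, Bruynooghe and Van den Bussche [11] argue for trees. They observe that a deep subtree separates the tags of neighboring nodes, and their $(k,l)$-contextual wrappers usually beat string based ones in their experiments. They also note that the expressive power of the two approaches is hard to compare.

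This raises the question of which tasks really need the tree. A program that reads tags can always recover the tree structure with a stack, at the price of memory proportional to the depth. A task needs the tree when this price cannot be avoided. Bednarczyk [3] recently showed that it is undecidable whether *constant* memory suffices. His instances, however, can all be handled with one depth counter, so they do not tell us whether the need for a stack can be detected.

The contributions of this paper are as follows. All concern deterministic programs and well formed input.

– We show that no algorithm that halts on all tree automata separates the languages recognizable with constant memory from those that need memory linear in the depth for every fixed number of passes (Theorem 1). No wider gap is possible. Every notion of string based recognizability between the two is therefore undecidable, including the stackless model of [2].

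– For one forward pass, we obtain the same gap for a $(3,2)$-contextual wrapper with two forks on a regular domain of pages (Corollary 2).

– When memory is measured against the number $n$ of nodes, we show that one pass needs either $\Theta(n)$ or $O(\sqrt{n\log n})$ bits, and that one can decide which (Theorem 2). The second bound cannot be improved (Theorem 3).

Section 2 describes the setting and two running examples. Section 3 introduces triangle languages and relates their memory to groups. Section 4 derives the undecidability results, and Section 5 discusses related work. Section 6 proves the dichotomy, and Section 7 shows that it is tight. Further work is indicated in Section 8, and Section 9 concludes.

## 2 Information Extraction from Flattened Pages

Trees are finite, ordered and unranked, with labels from a finite alphabet $\Sigma$. A forest is a sequence of trees. We identify the tree $a(t_1,\dots,t_m)$ with its tag word $a\,t_1\cdots t_m\,\bar a$. Its depth is the number of nodes on a longest branch. A tree language is regular if a finite tree automaton accepts it.

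We recall three notions from [11]. A *$(k,l)$-fork* is obtained by picking a node and keeping at most $l$ levels of its subtree, with $k$ consecutive children for each kept node above the last level (all children if there are fewer). A *$(k,l)$-contextual language* consists of the trees whose forks all lie in a given set. A *$(k,l)$-contextual wrapper* extracts a node if, once that node is marked, all forks containing the mark lie in a given set. A wrapper only has to be right on the pages of its *domain*.

**Example 1.** Let $L_1$ be the set of trees over $\{\mathtt a,\mathtt b,\mathtt c\}$ in which no $\mathtt b$-node is a child of an $\mathtt a$-node. It is $(1,2)$-contextual. When a program reads $\mathtt b$, it may have forgotten the label of the parent. It will see that label again in the closing tag.

**Example 2.** A site shows a list of records $a(b(\cdots),c(\cdots))$, and both fields of a record contain further lists of records. Each of $a,b,c$ has two possible values. We ask whether one particular fork $a(b,c)$ occurs an even number of times. The tag word shows the pairs $ab$, $\bar bc$ and $\bar c\bar a$ of a record at three moments that can be far apart.

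**Definition 1.** *A* string wrapper with $p$ passes and $s$ bits *has a set $Q$ of at most $2^s$ states. Each pass reads the whole tag word in a fixed direction, forward or backward, with its own deterministic transition function. The first pass starts in a fixed state. Each later pass starts in a state determined by the end state of the previous one. The last state determines the answer. The wrapper is* correct for $L$ *on a set of trees if, among these, it accepts exactly the members of $L$.*

Nothing is required on words that are not trees. We allow a different wrapper for each bound on the depth or size, so the lower bounds are independent of computation time.

**Definition 2.** *A language $L$ is* finite-state *if some wrapper with one forward pass is correct for $L$ on all trees. It is* stack-hard *if there is $\gamma>0$ such that, for all large $d$, every wrapper with $p$ passes and $s$ bits that is correct for $L$ on the trees of depth at most $d$ has $ps\ge\gamma d$.*

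Running a tree automaton with a stack takes one pass and $O(d)$ bits. So these are the two extremes for regular languages.

## 3 Triangle Languages

We generalize Example 2 in Section 3.1. Section 3.2 gives a condition under which the resulting language is finite-state, and Section 3.3 one under which it is stack-hard.

### 3.1 Preliminary Definitions

Consider a finite tripartite graph with parts $V_0,V_1,V_2$. A *triangle* is any triple $(a,b,c)\in V_0\times V_1\times V_2$ of pairwise adjacent vertices. A *triangle system* is such a graph with a distinguished triangle $\tau$, each edge of which also lies in another triangle.

Lists and records are defined together. A *list* is a possibly empty sequence of records. For a triangle $t=(a,b,c)$ and lists $f,f'$, the tree $a(b(f),c(f'))$ is a *record of type $t$*. Its tag word is
$$ab\;f\;\bar bc\;f'\;\bar c\bar a .$$
A *page* is a tree $r(f)$, where $r$ is a new label and $f$ is a list. The *nesting* of a list or page is the largest number of records along a branch. A page of nesting $h$ has depth $2h+1$.

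**Definition 3.** *The* triangle language *of the system is the set of pages with an even number of records of type $\tau$.*

This language is regular, and an automaton for it is computable from the system.

Let $\mathbb F$ be the free group with one generator for each edge. The *boundary* of $t=(a,b,c)$ is $\partial t=e_{ab}e_{bc}e_{ca}\in\mathbb F$. We call the system

– *separable* if some homomorphism $\psi$ from $\mathbb F$ to a finite group sends $\partial t$ to $1$ for all $t\neq\tau$, and sends $\partial\tau$ to a central element $J$ of order two;

– *dependent* if $\partial\tau$ is a product of conjugates of elements $(\partial t)^{\pm1}$ with $t\ne\tau$.

### 3.2 Separable Systems

The following use of a finite group to weigh pairs of adjacent tags comes from [12] and [3].

**Proposition 1.** *The triangle language of a separable system is finite-state.*

**Proof** The wrapper checks that its input has the form $r\,x_1\cdots x_m\,\bar r$, where each $x_i$ is a pair $ab$, $\bar bc$ or $\bar c\bar a$ of adjacent vertices, with $a\in V_0$, $b\in V_1$, $c\in V_2$. Every page passes this check.

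Conversely, suppose that a tree passes it. Then every $V_0$-node has a first child in $V_1$. The next sibling of that child is in $V_2$ and is the last child. The three labels are pairwise adjacent, so they form a triangle. Moreover, every $V_1$-node and every $V_2$-node has a parent in $V_0$, and $r$ occurs only at the root. Hence the tree is a page.

The wrapper also multiplies the images under $\psi$ of the edges given by $x_1,\dots,x_m$. Suppose that the two lists of a record of type $t$ contribute $J^i$ and $J^j$. As $J$ is central, the record contributes $J^{i+j}\psi(\partial t)$. By induction, a page with $N$ records of type $\tau$ has product $J^N$. The wrapper accepts when the product is $1$. □

### 3.3 Dependent Systems

We show that a wrapper with little memory yields permutations that satisfy the relations $\partial t=1$ on most points. Fix a wrapper with $p$ passes and $s$ bits.

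**Paths** We treat all passes at once. Let $P=Q^p$. There is a transition from $q\in P$ to $q'\in P$ on a tag $x$ if every forward pass $i$ moves from $q_i$ to $q'_i$ on $x$, and every backward pass $i$ moves from $q'_i$ to $q_i$ on $x$. Two facts follow.

(P1) A word labels at most one path between two given elements of $P$. Indeed, the left end determines the forward coordinates, and the right end determines the backward ones.

(P2) The computation on a word gives a path from some $q_{\rm in}$ to some $q_{\rm out}$. Any other word that labels a path from $q_{\rm in}$ to $q_{\rm out}$ gets the same answer. Indeed, by induction on the passes, that path is its computation.

**Components** Let $F_j$ be the set of lists of nesting at most $j$ that contain no record of type $\tau$ at any level. It is a monoid under concatenation. Write $q\to_j q'$ if a word of $F_j$ labels a path from $q$ to $q'$. A *$j$-component* is a class of mutual reachability under $\to_j$. A $j$-component $C$ is *full* if every word of $F_j$ labels some path that starts and ends in $C$.

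**Proposition 2.** *For every $j$:*

*(i) There is $z_j\in F_j$ such that every path labeled $z_j$ is in a full $j$-component after some prefix $z'$, where $z_j=z'z''$ and $z',z''\in F_j$.*

*(ii) If $C,C'$ are full $j$-components and $q\to_jq'$ for some $q\in C$, $q'\in C'$, then $C=C'$.*

**Proof** (i) For each component $C$ that is not full, choose $f_C\in F_j$ that labels no path from $C$ to $C$. Let $y$ be the concatenation of these words, and put $z_j=y^{|P|}$. On a path labeled $z_j$, two of the $|P|+1$ elements that delimit the copies of $y$ coincide. Between them, every $f_C$ is read from one and the same component to itself. That component must be full.

(ii) For $f\in F_j$, let $M(f)$ be the $P\times P$ matrix that counts the paths labeled $f$. We have $M(ff')=M(f)M(f')$, and all entries are $0$ or $1$ by (P1). Let $X$ be the average of the $m$ distinct matrices $M(f)$. Every power $X^n$ is a convex combination of these matrices, so its entries are at most $1$.

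Let $X_C$ be the block of $X$ on a full component $C$. Since $C$ is a component, $X_C^n$ is the corresponding block of $X^n$. By fullness, its entries sum to at least $1$. Every entry of $X_C$ is at least $1/m$. So for $n\ge2$, every entry of $X_C^n=X_CX_C^{n-2}X_C$ is at least $m^{-2}$.

Suppose that $C\ne C'$. Distinguishing the step at which $C$ is left gives
$$X^n(q,q')\ \ge\ \sum_{i=2}^{n-3}X_C^i(q,q)\,X(q,q')\,X_{C'}^{n-1-i}(q',q')\ \ge\ (n-4)\,m^{-5}.$$
This exceeds $1$ for large $n$, a contradiction. □

Write $\tau=(a_0,b_0,c_0)$. Let $\tau'=(a_0,b_1,c_0)$ be another triangle on the edge $c_0a_0$.

**Proposition 3.** *Suppose that $\partial\tau$ is a product of $\Lambda$ conjugates of elements $(\partial t)^{\pm1}$ with $t\ne\tau$. Let $h\ge1$, and consider a wrapper with $ps\le h/(3\Lambda+6)$.*

*(i) There are two pages of nesting at most $h$ that get the same answer, one with no record of type $\tau$ and one with exactly one.*

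*(ii) Suppose that the wrapper makes one forward pass. Then there are pages $u_0\,\bar c_0\bar a_0\,v$ and $u_1\,\bar c_0\bar a_0\,v$ of nesting at most $h$ such that $u_0$ and $u_1$ lead to the same state. The displayed tags close a record of type $\tau$ in the first page and of type $\tau'$ in the second, and no other record has type $\tau$.*

**Proof** *Arrows.* Let $C$ be a $(j+1)$-component and let $D,D'$ be $j$-components. For edges $ab$, $bc$, $ca$, and with $f,f'$ ranging over $F_j$, write

– $C\xrightarrow{ab}D$ if some word $ab\,f$ labels a path from $C$ to $D$;

– $D\xrightarrow{bc}D'$ if some word $f\,\bar bc\,f'$ labels a path from $D$ to $D'$;

– $D'\xrightarrow{ca}C$ if some word $f\,\bar c\bar a$ labels a path from $D'$ to $C$.

An arrow refers to an edge only, and not to a triangle containing it. Suppose that $t=(a,b,c)$ is a triangle and
$$C\xrightarrow{ab}D\xrightarrow{bc}D'\xrightarrow{ca}C'.\tag{1}$$
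We can join the three paths by words of $F_j$ within $D$ and within $D'$. So a record of type $t$ with both lists in $F_j$ labels a path from $C$ to $C'$. For $t\ne\tau$ this record lies in $F_{j+1}$, and Proposition 2(ii) gives:

(∗) If (1) holds, $t\ne\tau$, and $C,C'$ are full, then $C=C'$.

Conversely, let $C$ be full and $t\ne\tau$. The record $ab\,z_j\,\bar bc\,z_j\,\bar c\bar a$ labels a path from $C$ to $C$. By Proposition 2(i), we can choose full $j$-components $\alpha_t(C)$ and $\beta_t(C)$ on this path with
$$C\xrightarrow{ab}\alpha_t(C)\xrightarrow{bc}\beta_t(C)\xrightarrow{ca}C .$$
If $\alpha_t(C)=\alpha_t(C')$ or $\beta_t(C)=\beta_t(C')$, the two chains combine into an instance of (1). So $\alpha_t$ and $\beta_t$ are injective by (∗).

*Layers.* Let $q_{\rm in},q_{\rm out}$ be the ends of the computation on the page $r\,z_h\,\bar r$. Let $S_h$ consist of one full $h$-component that this computation visits as in Proposition 2(i). For $j=h-1,\dots,0$, put
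$$S_j=\{\alpha_t(C),\beta_t(C)\mid C\in S_{j+1},\ t\ne\tau\}.$$

Call a pair of words $(u,v)$ a *$j$-slot* if, for every list $f$ of nesting at most $j$, the word $ufv$ is a page of nesting at most $h$ whose records of type $\tau$ all lie in $f$. We claim:

(∗∗) For every $q$ in a component of $S_j$, there is a $j$-slot $(u,v)$ such that $u$ labels a path from $q_{\rm in}$ to $q$, and $v$ labels a path from $q$ to $q_{\rm out}$.

It suffices to prove this for one $q$ in each component, since we can append words of $F_j$ to $u$ and prepend them to $v$. For $j=h$, take $(rz',z''\bar r)$. For $j<h$, the component is visited inside a record $yy'$, after the prefix $y$, on a path from $q_1$ to $q_2$ in some $C\in S_{j+1}$. Let $(u,v)$ be a $(j+1)$-slot for $q_1$, and let $g\in F_{j+1}$ lead from $q_2$ to $q_1$. Then $(uy,y'gv)$ is the required $j$-slot.

*Two layers of almost equal size.* By injectivity,
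$$1=|S_h|\le|S_{h-1}|\le\dots\le|S_0|\le2^{ps}.$$
Put $\varepsilon=(ps\ln2)/h$. For some $j<h$ we have $|S_{j+1}|/|S_j|\ge e^{-\varepsilon}\ge1-\varepsilon$. Fix this $j$, let $\Omega=S_j$, and identify $S_{j+1}$ with a subset of $\Omega$ by any injection.

For each edge that lies in a triangle, choose one triangle $t\ne\tau$ containing it. According as the edge has the form $ab$, $bc$ or $ca$, assign to it the partial injection
$$C\mapsto\alpha_t(C),\qquad \alpha_t(C)\mapsto\beta_t(C),\qquad\text{or}\qquad\beta_t(C)\mapsto C\qquad(C\in S_{j+1}).$$
Every pair in this injection is an arrow for the edge. The injection is undefined on at most a fraction $\varepsilon$ of $\Omega$. Extend it to a permutation of $\Omega$, and assign the identity to any remaining edges. This defines a right action of $\mathbb F$ on $\Omega$.

Call a point *good for $t$* if all three steps of $\partial t$, starting at that point, use the original partial injections. For each triangle $t$, including $\tau$, at most a fraction $3\varepsilon$ of the points is not good. A good point gives a chain (1) with $C,C'\in S_{j+1}$. Hence, by (∗), $\partial t$ moves at most a fraction $3\varepsilon$ of the points when $t\ne\tau$.

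The fraction of moved points is invariant under conjugation and inversion, and subadditive under products. So $\partial\tau$ moves at most a fraction $3\varepsilon\Lambda$. Since $3\varepsilon(\Lambda+2)\le\ln2<1$, some point $C$ is fixed by $\partial\tau$ and is good for both $\tau$ and $\tau'$.

*Part (i).* By (1), a record $y$ of type $\tau$ with both lists in $F_j$ labels a path from some $q_1\in C$ to some $q_2\in C$. Let $g\in F_{j+1}$ lead from $q_2$ to $q_1$, and let $(u,v)$ be the $(j+1)$-slot that (∗∗) gives for $q_1$. The page $uygv$ has exactly one record of type $\tau$. By (P2) it gets the same answer as $r\,z_h\,\bar r$.

*Part (ii).* Both $\partial\tau$ and $\partial\tau'$ fix $C$, and they end in the same generator. So their first two steps lead from $C$ to the same component $D'$. Fix $q\in C$ with its slot $(u,v)$, and fix $q'\in D'$. Joining paths within components, we get words
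$$g_i\;a_0b_i\,f_i\,\bar b_ic_0\,f_i'\qquad(i=0,1;\ g_i\in F_{j+1};\ f_i,f_i'\in F_j)$$
that both lead from $q$ to $q'$. Prefixing them with $u$ gives $u_0$ and $u_1$. □

By part (i), the triangle language of a dependent system is stack-hard. The pages in this proof can be very wide; only their depth is bounded.

**Example 3.** The graph of Example 2 is the octahedron. Its eight triangles form a sphere, so the boundary of one is a product of conjugates of the other boundaries and their inverses. The language of Example 2 is therefore stack-hard.

## 4 Undecidability of the Need for a Stack

Section 4.1 turns an instance of the word problem for groups into a triangle system. Section 4.2 draws the consequences.

### 4.1 Representing Groups with Triangle Systems

Let $G=\langle X\mid R\rangle$ be finitely presented, and let $w$ be a word in its generators and their inverses. We say that $w$ *survives* if it has a nontrivial image under some homomorphism from $G$ to a finite group. With two new generators $\mu,\nu$ and the notation $[x,y]=x^{-1}y^{-1}xy$, put
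$$G'=\langle X,\mu,\nu\mid R\rangle,\qquad \rho=[[w,\mu],\nu].$$
The purpose of $\rho$ is to replace $w$ by a central involution. A similar device is used for nonlocal games in [14].

**Proposition 4.** *If $w$ survives, then some homomorphism from $G'$ to a finite group sends $\rho$ to a central element of order two.*

**Proof** Let the image of $w$ in a finite group $\Phi$ have order $m\ge2$. We map $G'$ into the finite group of signed permutation matrices indexed by four copies of $\Phi$. The group $G$ permutes each copy by multiplication. The matrix $W$ of $w$ then consists of cycles of length $m$, and their number is a multiple of four.

For a diagonal sign matrix $U$, the matrix $\Delta=[W,U]$ is diagonal. Its entries are the products of consecutive entries of $U$ along the cycles. So on each cycle we can realize any pattern with an even number of minus signs. Group the cycles in fours, and give them $m,m,0,0$ minus signs if $m$ is even, and $m-1,m-1,2,0$ if $m$ is odd. Now exactly half of the diagonal entries of $\Delta$ are $-1$.

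Let $V$ be a permutation matrix that exchanges the two halves. Then $V^{-1}\Delta V=-\Delta$, so $[\Delta,V]=-I$. Send $\mu$ to $U$ and $\nu$ to $V$. □

**Proposition 5.** *From $\langle X\mid R\rangle$ and $w$ one can compute a triangle system that is dependent if $w=1$ in $G$, and separable if $w$ survives.*

**Proof** Let $Y$ be the presentation complex of $\langle X,\mu,\nu\mid R,\rho\rangle$, with one loop for each generator and one disc for each nonempty relator word. We triangulate it as follows. Cut each loop into three edges. Inside each disc, draw a new cycle as long as the boundary, join it to the boundary by a ring of triangles, and cone it off to a new center. The result is a simplicial complex.

Let $V_i$ be its set of $i$-dimensional simplices, with two distinct simplices adjacent if one contains the other. The triangles of this tripartite graph are exactly the triangles of the barycentric subdivision of $Y$. Choose $\tau$ in the interior of the disc of $\rho$. Each edge of $\tau$ then lies in a second triangle.

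Let $Y^\circ$ be $Y$ without the interior of $\tau$. It deformation retracts onto the presentation complex of $G'$. So $\pi_1(Y^\circ)=G'$, and the boundary loop of $\tau$ represents a conjugate of $\rho^{\pm1}$.

If $w=1$ in $G$, then $\rho=1$ in $G'$, and this loop is null-homotopic in $Y^\circ$. By the edge-path theorem [15, Section 3.6], a null-homotopic edge loop can be made empty by inserting and deleting backtracks and triangle boundaries. Hence $\partial\tau$ lies in the normal closure in $\mathbb F$ of the other boundaries, and the system is dependent.

If $w$ survives, orient the edges from $V_0$ to $V_1$, from $V_1$ to $V_2$, and from $V_2$ to $V_0$. Close each edge into a based loop through a fixed spanning tree. This defines a homomorphism $\mathbb F\to\pi_1(Y^\circ)$ that sends $\partial t$ to $1$ for $t\ne\tau$, and $\partial\tau$ to a conjugate of $\rho^{\pm1}$. Composing it with the homomorphism of Proposition 4 shows that the system is separable. □

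### 4.2 The Gap Theorem

A group is *residually finite* if every word that is nontrivial in it survives. We use the following theorem of Kharlampovich, Myasnikov and Sapir [6]:

*For every computable function $T$, there is a finitely presented residually finite group whose word problem cannot be decided in time $O(T(n))$ on words of length $n$.*

**Theorem 1.** *There is no algorithm that halts on every tree automaton, answers yes whenever its language is finite-state, and answers no whenever its language is stack-hard.*

**Proof** Suppose that there is one. Given a presentation and a word $w$, run it on the triangle language from Proposition 5. This procedure halts on all inputs, so its running time is bounded by a computable nondecreasing function $T$ of the input length. It answers yes if $w$ survives, by Proposition 1. It answers no if $w=1$, by Proposition 3.

In a residually finite group, one of these two cases always holds. So the procedure decides the word problem of every finitely presented residually finite group. For a fixed presentation and a word of length $n$, its input has length $O(n)$. All these word problems would thus be decidable in time $O(T(n^2)+n^2)$, contrary to [6]. □

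**Corollary 1.** *Each of the following properties of a regular tree language is undecidable:*

*(i) it has wrappers with $p$ passes and $O(f(d))$ bits on trees of depth at most $d$, for any fixed $p\ge1$ and any fixed $f\ge1$ with $f(d)=o(d)$;*

*(ii) it has wrappers with $p$ passes and $o(d)$ bits, for any fixed $p\ge1$;*

*(iii) it is stackless, that is, recognized by a depth-register automaton [2].*

**Proof** Each property holds for all finite-state languages and fails for all stack-hard ones. For (iii), recall that a depth-register automaton is a deterministic finite automaton extended with a depth counter and finitely many registers that store depths. It makes one pass with $O(\log d)$ bits. □

When a domain is given, the parity condition can be replaced by a very simple local task.

**Corollary 2.** *Consider inputs that consist of a regular domain and a $(3,2)$-contextual wrapper with two forks. A string wrapper must decide in one forward pass, on marked pages of the domain, whether the marked text node is extracted. No algorithm that halts on all such inputs separates those for which constant memory suffices from those that need $\Omega(d)$ bits.*

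**Proof** Take the system of Proposition 5. The domain consists of the pages in which one record has been given a text leaf $@$ as a third child, this record has type $\tau$ or $\tau'$, and no other record has type $\tau$. With $@_X$ denoting the marked leaf, the two forks are $@_X$ and $a_0(b_0,c_0,@_X)$. So the leaf is extracted exactly when its record has type $\tau$.

If $w$ survives, a string wrapper skips the text leaf and tests whether the product in Proposition 1 is $J$. If $w=1$, insert the marked leaf between $\bar c_0$ and $\bar a_0$ in both pages of Proposition 3(ii). The string wrapper gives both the same answer, although only the first leaf is extracted. So $\Omega(d)$ bits are needed. The proof of Theorem 1 now applies. □

For $(k,l)=(3,2)$, the algorithm of [11] learns this contextual wrapper from a single positive example.

## 5 Related Work and Comparison

We first discuss work on constant memory, and then work on memory that grows with the page.

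### 5.1 Constant Memory

Segoufin and Vianu [13] began the study of finite automata that validate well formed documents. Segoufin and Sirangelo [12] connected the problem to finite groups. It is decidable when closing tags carry no label [1]. Kopczyński [8] proved it undecidable whether a finite automaton on tags separates two regular tree languages.

The closest result to Theorem 1 is due to Bednarczyk [3]: being finite-state is undecidable, even for DTDs. Our pages have the same general shape as his documents, in which gadgets alternate with slots for further gadgets. He extracts an exact permutation action from a finite validator. Proposition 3 can be seen as a quantitative version of that step for several passes, with an action that satisfies the relations only approximately, in the sense familiar from sofic groups [17].

In his instances, the only decision left after the local checks concerns the children of the root, and a depth counter settles it. In ours, the central involution lets the critical record occur at any depth. This is what makes a linear lower bound possible. Theorem 1 thus has a much wider gap, but it concerns regular languages and does not imply his result for DTDs.

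### 5.2 Growing Memory

Barloy, Murlak and Paperman [2] introduced the stackless model and characterized effectively the regular path queries that it can evaluate. By Corollary 1, no effective characterization exists for all regular tree languages. Lower bounds linear in the depth were known for particular queries [5].

Konrad and Magniez [7] validate *binary* trees against a DTD in one pass with $O(\sqrt{n\log n})$ bits, and show that a ternary DTD can need $\Omega(n)$. Section 6 uses their idea that a forgotten label returns in the closing tag. It shows that their upper bound holds for every regular language that does not need linear memory.

## 6 Memory and the Size of the Page

Fix a regular language $L$. Let $s_L(n)$ be the least number of bits of a wrapper with one forward pass that is correct for $L$ on all trees with at most $n$ nodes.

### 6.1 Criterion

**Values** Call two forests equivalent if replacing one by the other inside any forest never changes membership in $L$. The classes form a finite computable monoid $H$ under concatenation, and each label $a$ induces a map $h\mapsto a(h)$ on $H$ [4]. We fix a representative forest for each value in $H$.

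**Segments** A *segment* is a nonempty word $\sigma=(a_1,h_1)\cdots(a_m,h_m)$ over $\Sigma\times H$. Its *label word* is $a_1\cdots a_m$. It describes $m$ nested open nodes, where $h_i$ is the value of the children of the $i$th node that are already closed. For $g\in H^m$ and $x\in H$, put
$$[\sigma,g](x)=a_1\bigl(h_1\,a_2(h_2\cdots a_m(h_m\,x\,g_m)\cdots g_2)\,g_1\bigr).$$
Write $\sigma\equiv\sigma'$ if the label words are equal and $[\sigma,g]=[\sigma',g]$ for all $g$.

Given two segments with the same label word, a nondeterministic finite automaton can verify that they are inequivalent. It reads them together from right to left, guesses $x$ and $g$, and tracks both values. So $\equiv$ is a regular relation on words of equal length. The set of segments that are lexicographically least in their class is therefore effectively regular.

Let $\mathcal M$ be a deterministic automaton for this set in which every state lies on an accepting path. Its accepting paths with a given label word correspond one to one to the classes with that label word.

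**Definition 4.** *$\mathcal M$ has a* double loop *if at some state there are two different closed paths with the same label word.*

This is the standard criterion for exponential ambiguity [16]. It is decidable by reachability in $\mathcal M\times\mathcal M$.

**Proposition 6.** *If $\mathcal M$ has a double loop, then $s_L(n)=\Theta(n)$.*

**Proof** A stack gives the upper bound. For the lower bound, traverse the double loop $i$ times. This gives a label word of length $m=O(i)$ with at least $2^i$ classes.

For each pair of distinct values, fix a context that distinguishes them, written as the tags $u$ before the hole and the tags $v$ after it. There are at most $|H|^2$ such contexts. Write a segment $\sigma$ as the tag word $\hat\sigma=a_1h_1\cdots a_mh_m$, using representatives. Associate with $\sigma$ the tuple of states that the wrapper reaches on the words $u\hat\sigma$.

Suppose that $[\sigma,g](x)\ne[\sigma',g](x)$, and let $(u,v)$ distinguish these two values. Append $x\,g_m\bar a_m\cdots g_1\bar a_1\,v$ to $u\hat\sigma$ and to $u\hat\sigma'$. Exactly one of the results is in $L$. They have equally many roots, so both are trees, and both have $O(i)$ nodes. Hence inequivalent segments have different tuples, and $|H|^2s_L(n)\ge i$ for some $n=O(i)$. As $s_L$ is nondecreasing, the claim follows. □

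### 6.2 Algorithm

Assume that $\mathcal M$ has no double loop. Then, between two given states of one strongly connected component, there is at most one path with a given label word. Indeed, two such paths could be closed into a double loop. So the values $h_i$ along such a path can be recovered from the labels, and the closing tags will supply the labels.

**Items** The algorithm keeps a stack of items of two kinds.

– An *explicit* item $(a,h)$ denotes itself.

– A *packed* item $(q,\ell,T)$ stands for $\ell\ge1$ consecutive open nodes, whose labels $a_1,\dots,a_\ell$ are not stored. Here $q$ is a state of $\mathcal M$ and $T$ is a partial map from states to $H$.

For a packed item, we maintain that exactly one path with label word $a_1\cdots a_\ell$ leads from $q$ into the domain of $T$. If this path reads $(a_1,h_1)\cdots(a_\ell,h_\ell)$ and ends in $q'$, the item denotes
$$(a_1,h_1)\cdots(a_{\ell-1},h_{\ell-1})\,(a_\ell,\;h_\ell\,T(q')).$$

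**Packing** An explicit item is *fresh* from the moment an opening tag creates it until the next packing. The fresh items form the top of the stack. To pack them, replace their segment by the least equivalent one, and take its accepting path in $\mathcal M$. Each transition between two components becomes an explicit item that is not fresh. Each maximal stretch of $\ell\ge1$ transitions inside a component, from $q$ to $q'$, becomes $(q,\ell,\{q'\mapsto1\})$. This leaves $O(1)$ items, because the path visits each component at most once.

**Algorithm 1** Recognition with a packed stack

```
Input: the tags of a tree with at most n nodes.
 1: K = ceiling of sqrt(n log n)
 2: for each tag do
 3:   if it is an opening tag a then
 4:     push the fresh item (a,1)
 5:     if there are K fresh items then pack them
 6:   else (it is the closing tag of a label a)
 7:     if the top item is explicit, say (a,h), then
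 8:       pop it; append(a(h))
 9:     else (the top item is (q,l,T))
10:       T' = the empty map
11:       for each state q1 with exactly one transition
            q1 --(a,h)--> q2 such that T(q2) is defined do
12:         T'(q1) = a(h T(q2))
13:       if l > 1 then replace the item by (q,l-1,T')
14:       else pop it; append(T'(q))
Function append(x)
 1: if the stack is empty then accept iff x is a value of trees in L
 2: else if the top item is (a,h) then replace h by hx
 3: else multiply every entry of its table on the right by x
```

**Proposition 7.** *If $\mathcal M$ has no double loop, then for $n\ge2$ Algorithm 1 is correct and uses $O(\sqrt{n\log n})$ bits.*

**Proof** The ordinary stack algorithm keeps the segment of all open nodes. An opening tag appends $(a,1)$. A closing tag changes $\sigma(a,h)(b,h')$ into $\sigma(a,h\,b(h'))$. The last closing tag evaluates the one remaining entry.

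Algorithm 1 performs these same operations on the segment denoted by its items. Only lines 9–14 need an argument. Let the unique path of the packed item end with the transition $q_1\xrightarrow{(a,h)}q_2$. No other transition with label $a$ leads from $q_1$ into the domain of $T$, since it would give a second path. So $T'(q_1)$ is defined, and it is the value of the node being closed in the denoted segment. Moreover, any path from $q$ into the domain of $T'$ with the remaining labels extends to a path into the domain of $T$, so it is unique. Thus the invariant is kept, and the new item denotes the right segment. If $\ell=1$, then $q_1=q$, as line 14 assumes.

We next show that the denoted segment stays equivalent to the true one. The identity
$$[\sigma\sigma',gg']=[\sigma,g]\circ[\sigma',g']$$
shows that packing and opening tags preserve $\equiv$. Closing tags preserve it because, for $x,y\in H$,
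$$[\sigma(a,h\,b(h')),\,(g,y)](x)=[\sigma(a,h)(b,h'),\,(g,xy,1)](1).$$
At the last tag, $a(h)=[(a,h),1](1)$ is therefore the true value of the tree.

There are at most $K$ fresh items, of $O(1)$ bits each. A packing can be done by exhaustive search in $O(K)$ bits. There are at most $n/K$ packings, and each leaves $O(1)$ items of $O(\log n)$ bits. The total is $O(K+(n/K)\log n)=O(\sqrt{n\log n})$. □

Propositions 6 and 7 give the dichotomy.

**Theorem 2.** *For every regular tree language $L$, either $s_L(n)=\Theta(n)$ or $s_L(n)=O(\sqrt{n\log n})$. Given a tree automaton for $L$, one can decide which case holds.*

**Example 4.** Over an alphabet with at least two labels, forbid the $(3,2)$-forks with three children whose first and third child have different labels. Consider $m$ nested open nodes, each with one closed leaf child. Any difference in these leaves is detected by a suitable choice of third children. So there are at least $2^m$ classes with the same label word, and the argument of Proposition 6 gives $s_L(n)=\Theta(n)$.

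## 7 Contextual Languages of Width One

We show that forks of width one always lead to the sublinear case, and that they already attain its bound.

**Proposition 8.** *Every $(1,l)$-contextual language $L$ has $s_L(n)=O(\sqrt{n\log n})$.*

**Proof** A $(1,l)$-fork is a downward path that has $l$ nodes, or is shorter and ends in a leaf. Consider a segment of length $m$, and the representative forests at its positions $i$ with $l\le i<m$. Every fork that meets one of these forests lies within the segment.

If such a fork is forbidden, no completion of the segment is in $L$. All such segments with the same label word are equivalent. Otherwise these forests can be deleted without affecting membership, since their parents do not become leaves. Hence each label word has at most $|H|^l+1$ classes, and there is no double loop. □

The hard pages below alternate descents and partial ascents, like those that Magniez, Mathieu and Nayak [9] use for well-parenthesized words.

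**Theorem 3.** *The $(1,2)$-contextual language $L_1$ of Example 1 has $s_{L_1}(n)=\Theta(\sqrt{n\log n})$.*

**Proof** The upper bound is Proposition 8. Let a wrapper with one forward pass and $s\ge2$ bits be correct on trees with at most $n$ nodes. Put $K=4s$, and read a word $x\in\{\mathtt a,\mathtt c\}^K$ as a sequence of opening tags.

For a state $q$, call position $i$ *uncertain* for $(q,x)$ if some $x'\in\{\mathtt a,\mathtt c\}^K$ leads from $q$ to the same state as $x$, agrees with $x$ after position $i$, and differs at $i$. Call $i$ *usable* if moreover $x_i=\mathtt c$.

Fix $q$, and let $N(x)$ be the number of uncertain positions. Arrange the words that lead from $q$ to one given state in a binary trie, reading them from right to left. Then $N(x)$ is the number of branching nodes on the path of $x$, so the numbers $2^{-N(x)}$ sum to $1$ over each nonempty trie. Hence $\sum_x2^{-N(x)}\le2^s$. By convexity, the average of $N(x)$ is at least $K-s$. On average $K/2$ positions carry $\mathtt a$, so on average at least $s$ positions are usable.

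A *round* is a word
$$R(x,i)=x\;\bar x_K\cdots\bar x_{i+1}\;\mathtt b\,\bar{\mathtt b}\;x_{i+1}\cdots x_K .$$
It creates at most $2K$ nodes, puts a $\mathtt b$-leaf under its $i$th node, and leaves the labels $x$ open.

Let $U_0$ consist of the opening tag $\mathtt c$. Given $U_m$, choose one word $x$. Let $U_{m+1}$ consist of all words $u\,R(x,i)$ with $u\in U_m$ and $i$ usable for $x$ and the state reached on $u$. By averaging, $x$ can be chosen so that $|U_{m+1}|\ge s|U_m|$. So $|U_m|\ge s^m$. All words of $U_m$ leave the same labels open, and none contains the forbidden fork.

Suppose that $1+2Km\le n$. We claim that the words of $U_m$ lead to different states. Take two of them, and write them according to the first round in which they differ:
$$u\,R(x,i)\,y\quad\text{and}\quad u\,R(x,i')\,y',\qquad i<i'.$$
Let $x'$ witness that $i$ is uncertain. In both words, replace the initial $x$ of the displayed round by $x'$. The states reached do not change.

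Since $x'$ agrees with $x$ after position $i$, both new words are prefixes of trees, and they leave the same labels open. Close all open nodes. The first tree is not in $L_1$, because $x'_i=\mathtt a$. The second is in $L_1$, because $x'_{i'}=\mathtt c$. This proves the claim.

Thus $s^m\le2^s$ whenever $1+8sm\le n$. Taking $m=\lfloor s/\log_2s\rfloor+1$ shows that $n=O(s^2/\log s)$. Hence $s=\Omega(\sqrt{n\log n})$. □

## 8 Further Work

All our lower bounds are for deterministic wrappers. It would be interesting to know whether Theorem 1 holds for randomized ones, and what replaces Theorem 2 when randomness or several passes are allowed.

Theorem 1 uses a parity condition, and Corollary 2 uses a domain. Neither addresses contextual languages without a domain. The pages of Theorem 3 have nodes with three children, so that theorem does not settle the lower bound conjectured in [7] for binary trees.

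Finally, we do not know whether a regular language can need memory strictly between $\log d$ and $d$. Proposition 3 suggests looking at groups whose approximate actions are necessarily large.

## 9 Conclusion

We asked when a deterministic program that reads the tags of a well formed page must pay for a stack. Measured by depth, no algorithm can tell: the regular languages that need constant memory are recursively inseparable from those that need a full stack for every fixed number of passes. For one forward pass, this remains so for a two-fork contextual wrapper on a regular domain. Measured by size, and for one pass, an algorithm can tell. Either linear memory is needed or $O(\sqrt{n\log n})$ bits suffice, and a single forbidden parent-child pair already requires that many.
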